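# A POINTWISE CONVERGENCE PROOF FOR TOTAL VARIATION MINIMIZATION WITH CONTINUOUS, PIECEWISE AFFINE FINITE ELEMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given for a theorem of Bartels on the minimization of the Rudin–Osher–Fatemi functional over continuous, piecewise affine functions. On shape regular triangulations of a bounded polyhedral Lipschitz domain the discrete minimizers converge in $L^2$. The squared error is $O(h^{\beta/(1+\beta)})$ if the exact minimizer belongs to $\operatorname{Lip}(\beta;L^2)$ with $0<\beta\le 1$. Both assertions are obtained by integrating one pair of pointwise inequalities. The proof requires no density or extension theorem for functions of bounded variation, no Sobolev embedding, and no Bramble–Hilbert lemma. The rate, originally established on the unit square, follows on all such domains and in every dimension.

**Key words.** total variation, finite elements, error estimate, local averages

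**AMS subject classifications.** 65N12, 65N15, 65N30

## 1. Introduction.

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded polyhedral Lipschitz domain, $g\in L^2(\Omega)$, and $\alpha>0$. The denoising model of [ROF92] asks for the minimizer $u\in BV(\Omega)\cap L^2(\Omega)$ of

$$E(v)=\|Dv\|+(\alpha/2)\|v-g\|_{L^2(\Omega)}^2,$$

where $\|Dv\|$ is the total variation of $v$ in $\Omega$. Let $u_h$ minimize $E$ among the continuous, piecewise affine functions on a shape regular triangulation of mesh-size $h$. By [Bar12, Theorem 3.1] we have $u_h\to u$ in $L^2(\Omega)$ as $h\to0$. If $\Omega=(0,1)^2$ and $u\in\operatorname{Lip}(\beta;L^2(\Omega))$ with $0<\beta\le1$, the same theorem gives

$$\|u-u_h\|_{L^2(\Omega)}^2\le ch^{\beta/(1+\beta)}.$$

We prove both statements with one elementary argument, which does not need $\Omega$ to be a square.

The task is to find a finite element function close to $u$ whose total variation is barely larger than $\|Du\|$. To explain the idea we disregard the boundary and let $w=\rho_\varepsilon*u$ be an average of $u$ over balls of radius $\varepsilon\ge h$. On each element, the gradient of the nodal interpolant $\mathcal I_hw$ differs from $\nabla w=\rho_\varepsilon*Du$ by at most a multiple of the oscillation of $\nabla w$. Moving the kernel across an element changes it by at most $c(h/\varepsilon)\varepsilon^{-d}$, so that

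$$|\nabla\mathcal I_hw(x)|\le(\rho_\varepsilon*|Du|)(x)+c(h/\varepsilon)\,\varepsilon^{-d}|Du|(B_{2\varepsilon}(x)).$$

By Fubini's theorem the integral of the right-hand side is at most $(1+ch/\varepsilon)\|Du\|$. Near the boundary we shift the kernels into $\Omega$ and join them with a partition of unity. This costs a term of order $\varepsilon$ and a term that is needed anyway to bound $|u-\mathcal I_hw|$.

The use of strong convexity together with a comparison function smoothed at a second scale $\varepsilon$ is taken from [WL11, Bar12]. The shortest arguments for unstructured meshes known to us are those of [Bar12] and [BNS14]. They first construct a smooth strict approximation of $u$ with integral bounds on its second derivatives, and then apply interpolation error estimates in Sobolev norms. In [Bar12] convergence rests on the strict density of smooth functions in $BV(\Omega)$. The rate uses in addition an extension by reflection and nodal interpolation in $W^{2,1}$, which is unavailable for $d\ge3$. In [BNS14] a dilation, the density theorem, and Clément's operator lead to $\|u-u_h\|_{L^2(\Omega)}\le ch^{1/4}$ for bounded data on star-shaped domains. Better rates are known for other discretizations, namely multilinear elements on Cartesian meshes with bounded data [NS12], and Crouzeix–Raviart elements when a Lipschitz continuous dual solution exists [CP20].

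Shifted kernels joined by a partition of unity are a classical device for approximation up to the boundary; see [EG92, section 4.2]. The history of such mollifiers and of their combination with finite element interpolation is described in [EG16]. Our contribution is the pointwise estimation of the resulting finite element function. It replaces both the smooth approximation results and the Sobolev interpolation theory by the mean value theorem and Fubini's theorem.

Section 2 fixes notation and records two elementary facts about simplices and Lipschitz graphs. The comparison function is constructed in section 3. Section 4 contains the theorem and a consequence for bounded data.

## 2. Preliminaries.

We write $B_r(x)$ for the closed ball of radius $r$ around $x$. Generic constants $c$ never depend on $h$ or $\varepsilon$. In sections 2 and 3 they depend only on $\Omega$ and on the shape regularity of the triangulations.

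**2.1. Function spaces.** A function $v\in L^1(\Omega)$ belongs to $BV(\Omega)$ if there is a finite $\mathbb R^d$-valued measure $Dv$ with

$$-\int_\Omega v\nabla\phi\,\mathrm dx=\int_\Omega\phi\,\mathrm dDv\qquad\text{for all }\phi\in C_0^\infty(\Omega),\tag{2.1}$$

and then $\|Dv\|=|Dv|(\Omega)$. For $v\in L^2(\Omega)$ we set

$$\omega(v,t)=\sup_{|y|\le t}\|v(\cdot+y)-v\|_{L^2(\Omega\cap(\Omega-y))}.$$

Clearly $\omega(v,t)\le2\|v\|_{L^2(\Omega)}$, and $\omega(v,t)\to0$ as $t\to0$ by the continuity of translations in $L^2(\mathbb R^d)$. We write $v\in\operatorname{Lip}(\beta;L^2(\Omega))$ if $\sup_{t>0}t^{-\beta}\omega(v,t)<\infty$. In [Bar12] the function is extended beyond the square and the norm is taken over all of $\Omega$, so the condition used there implies ours.

**2.2. Nodal interpolation.** Let $(\mathcal T_h)_{h>0}$ be conforming triangulations of $\Omega$ into closed simplices $T$ with diameters $h_T\le h$. We assume shape regularity, i.e., the barycentric coordinates $\varphi_0,\dots,\varphi_d$ of every $T$ satisfy $|\nabla\varphi_i|\le c/h_T$. The space of continuous, elementwise affine functions is $\mathcal S^1(\mathcal T_h)$, and $\mathcal I_h$ is the nodal interpolation operator. For $w\in C^1(\mathbb R^d)$, $a\in\mathbb R$, and $b\in\mathbb R^d$ we have in each $T$ that

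$$|\mathcal I_hw-a|\le\max_T|w-a|,\qquad|\nabla\mathcal I_hw-b|\le c\max_T|\nabla w-b|.\tag{2.2}$$

The first bound holds because $\mathcal I_hw$ is a convex combination of the values of $w$ at the vertices $z_0,\dots,z_d$. For the second we may assume $b=0$, since $\mathcal I_h$ reproduces affine functions. It then follows from the mean value theorem and $\nabla\mathcal I_hw=\sum_i(w(z_i)-w(z_0))\nabla\varphi_i$.

**2.3. Lipschitz domains.** There exist $0<\varepsilon_0\le1$, vectors $\xi_1,\dots,\xi_J\in\mathbb R^d$, and nonnegative functions $\psi_1,\dots,\psi_J\in C_0^\infty(\mathbb R^d)$ with $\sum_j\psi_j=1$ on $\overline\Omega$ such that

$$B_\varepsilon(z+\varepsilon\xi_j)\subset\Omega\qquad\text{for all }z\in\overline\Omega\cap\operatorname{supp}\psi_j\text{ and }0<\varepsilon\le\varepsilon_0.\tag{2.3}$$

Indeed, near a boundary point and in suitable orthonormal coordinates, $\Omega$ is the set where $y_d-\gamma(y_1,\dots,y_{d-1})>0$ for some $L$-Lipschitz function $\gamma$. Let $\xi=(L+2)e_d$. For $z\in\overline\Omega$ near that point and small $\varepsilon$, this difference is at least $(L+1)\varepsilon-L\varepsilon>0$ on $B_\varepsilon(z+\varepsilon\xi)$. Near an interior point we take $\xi=0$. Finitely many such neighborhoods cover $\overline\Omega$, and we let $(\psi_j)$ be a subordinate partition of unity. We set $R=2+\max_j|\xi_j|$.

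## 3. Approximation by local averages.

Fix a nonnegative $\rho\in C_0^\infty(\mathbb R^d)$ with support in $B_1(0)$ and integral one. Given $v\in BV(\Omega)\cap L^2(\Omega)$ and $h\le\varepsilon\le\varepsilon_0$, we let $\rho_j(y)=\varepsilon^{-d}\rho(y/\varepsilon-\xi_j)$ and define

$$w_j(z)=\int_\Omega\rho_j(y-z)v(y)\,\mathrm dy,\qquad w=\sum_j\psi_jw_j,\qquad v_h=\mathcal I_hw.$$

The functions $w_j$ and $w$ are smooth on $\mathbb R^d$.

LEMMA 3.1 (comparison function). *For $v\in BV(\Omega)\cap L^2(\Omega)$ and $h\le\varepsilon\le\varepsilon_0$ the function $v_h\in\mathcal S^1(\mathcal T_h)$ satisfies*

$$\|v_h-v\|_{L^2(\Omega)}\le c\,\omega(v,R\varepsilon),\qquad\|Dv_h\|\le\|Dv\|+c(\varepsilon+h/\varepsilon)\|Dv\|+c\,\omega(v,R\varepsilon).$$

*Proof.* For $x\in\Omega$ we write $\Omega_x=\Omega\cap B_{R\varepsilon}(x)$ and set

$$m(x)=\varepsilon^{-d}\int_{\Omega_x}|v(y)-v(x)|\,\mathrm dy,\qquad\mu(x)=\varepsilon^{-d}|Dv|(\Omega_x),$$

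$$G(x)=\sum_j\int_\Omega\psi_j(y)\rho_j(y-x)\,\mathrm dDv(y).$$

We claim that almost everywhere in $\Omega$ we have

$$|v_h-v|\le cm,\qquad|\nabla v_h-G|\le cm+c(\varepsilon+h/\varepsilon)\mu.\tag{3.1}$$

Let $x$ be an interior point of $T\in\mathcal T_h$ and let $z\in T$. Since $|x-z|\le h\le\varepsilon$, the kernels $\rho_j(\cdot-z)$ and $\rho_j(\cdot-x)$ vanish outside $B_{R\varepsilon}(x)$. If $z\in\operatorname{supp}\psi_j$, then $\rho_j(\cdot-z)$ belongs to $C_0^\infty(\Omega)$ by (2.3) and has integral one. With (2.1) this gives, for these $j$,

$$|w_j(z)-v(x)|\le cm(x),\qquad\nabla w_j(z)=\int_\Omega\rho_j(y-z)\,\mathrm dDv(y).$$

The remaining indices contribute neither to the identity

$$w(z)-v(x)=\sum_j\psi_j(z)\big(w_j(z)-v(x)\big)$$

nor to its derivative with respect to $z$. Hence

$$|w(z)-v(x)|\le cm(x),\qquad\Big|\nabla w(z)-\sum_j\int_\Omega\psi_j(z)\rho_j(y-z)\,\mathrm dDv(y)\Big|\le cm(x).$$

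To replace the last sum by $G(x)$ we compare the integrands. Both vanish for $y\in\Omega\setminus\Omega_x$, and for $y\in\Omega_x$ the Lipschitz continuity of $\psi_j$ and $\rho$ yields

$$|\psi_j(z)\rho_j(y-z)-\psi_j(y)\rho_j(y-x)|\le c\varepsilon^{-d}\big(|z-y|+|z-x|/\varepsilon\big)\le c\varepsilon^{-d}(\varepsilon+h/\varepsilon).$$

Therefore $|\nabla w(z)-G(x)|\le cm(x)+c(\varepsilon+h/\varepsilon)\mu(x)$. As $z\in T$ was arbitrary, (3.1) follows from (2.2) with $a=v(x)$ and $b=G(x)$.

It remains to integrate. Fubini's theorem, $\int\rho_j=1$, and $\sum_j\psi_j=1$ show that

$$\|G\|_{L^1(\Omega)}\le\sum_j\int_\Omega\psi_j\,\mathrm d|Dv|=\|Dv\|,\qquad\|\mu\|_{L^1(\Omega)}\le c\|Dv\|.\tag{3.2}$$

The Cauchy–Schwarz inequality and Fubini's theorem give

$$\|m\|_{L^2(\Omega)}^2\le c\varepsilon^{-d}\int_{|y|\le R\varepsilon}\int_{\Omega\cap(\Omega-y)}|v(x+y)-v(x)|^2\,\mathrm dx\,\mathrm dy\le c\,\omega(v,R\varepsilon)^2.$$

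Since $\|m\|_{L^1(\Omega)}\le c\|m\|_{L^2(\Omega)}$ and $\|Dv_h\|=\|\nabla v_h\|_{L^1(\Omega)}$, both assertions follow from (3.1). ∎

## 4. Convergence of discrete minimizers.

As above, $u$ minimizes $E$ in $BV(\Omega)\cap L^2(\Omega)$ and $u_h$ minimizes $E$ in $\mathcal S^1(\mathcal T_h)$. From now on constants may also depend on $\alpha$, $g$, $u$, and $\beta$.

THEOREM 4.1 (convergence and rate). *Let $\Omega\subset\mathbb R^d$ be a bounded polyhedral Lipschitz domain with shape regular triangulations $(\mathcal T_h)_{h>0}$, and let $g\in L^2(\Omega)$ and $\alpha>0$. Then $\|u-u_h\|_{L^2(\Omega)}\to0$ as $h\to0$. If moreover $u\in\operatorname{Lip}(\beta;L^2(\Omega))$ with $0<\beta\le1$, then*

$$\|u-u_h\|_{L^2(\Omega)}^2\le ch^{\beta/(1+\beta)}.$$

*Proof.* The convexity of the total variation and the parallelogram identity imply

$$E(u)\le E\big((u+u_h)/2\big)\le\tfrac12E(u)+\tfrac12E(u_h)-(\alpha/8)\|u-u_h\|_{L^2(\Omega)}^2.$$

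For every $v_h\in\mathcal S^1(\mathcal T_h)$ we have $E(u_h)\le E(v_h)$, and thus

$$\frac\alpha4\|u-u_h\|_{L^2(\Omega)}^2\le E(v_h)-E(u)=\|Dv_h\|-\|Du\|+\frac\alpha2\int_\Omega(v_h-u)(v_h+u-2g)\,\mathrm dx.\tag{4.1}$$

We insert the function of Lemma 3.1 for $v=u$. It satisfies $\|v_h\|_{L^2(\Omega)}\le c$ because $\omega(u,\cdot)$ is bounded. This leads to

$$\|u-u_h\|_{L^2(\Omega)}^2\le c\big(\varepsilon+h/\varepsilon+\omega(u,R\varepsilon)\big)\qquad\text{for }h\le\varepsilon\le\varepsilon_0.$$

Let $h\le\varepsilon_0^2$. The choice $\varepsilon=h^{1/2}$ proves convergence. If $u\in\operatorname{Lip}(\beta;L^2(\Omega))$, we choose $\varepsilon=h^{1/(1+\beta)}\in[h,h^{1/2}]$, and each of the three terms is bounded by $c\varepsilon^\beta=ch^{\beta/(1+\beta)}$. For $h>\varepsilon_0^2$ the asserted estimate follows from (4.1) with $v_h=0$ after enlarging $c$. ∎

*Remark 4.1.* (i) The theorem contains both parts of [Bar12, Theorem 3.1]. Quasi-uniformity of the triangulations is not required.

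(ii) The Lipschitz bound for the kernel takes over the role of the second derivative bounds in earlier proofs. Because the interpolant is only estimated through (2.2), the dimension does not affect the exponent.

The inequalities (3.1) also give the estimate of [BNS14] for the present discretization without assuming that $\Omega$ is star-shaped. For this supplement only, we use three standard facts from [AFP00, Chapter 3]:

- Truncating a function at the levels $\pm M$ does not increase its total variation.
- On a bounded Lipschitz domain every $v\in BV(\Omega)$ has an extension $\widetilde v\in BV(\mathbb R^d)$.
- Every $\widetilde v\in BV(\mathbb R^d)$ satisfies $\|\widetilde v(\cdot+y)-\widetilde v\|_{L^1(\mathbb R^d)}\le|y|\,|D\widetilde v|(\mathbb R^d)$ for all $y\in\mathbb R^d$.

COROLLARY 4.1 (bounded data). *Let $\Omega$, $(\mathcal T_h)_{h>0}$, and $\alpha$ be as in Theorem 4.1. If $g\in L^\infty(\Omega)$, then $\|u-u_h\|_{L^2(\Omega)}\le ch^{1/4}$.*

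*Proof.* As before it suffices to consider $h\le\varepsilon_0^2$. Let $M=\|g\|_{L^\infty(\Omega)}$. Truncation at $\pm M$ does not increase $E$, so $|u|\le M$ by uniqueness of the minimizer. Let $v_h$ and $m$ be as in section 3 with $v=u$ and $\varepsilon=h^{1/2}$. The values of $v_h$ are averages of $u$, whence $|v_h+u-2g|\le4M$. From (4.1), (3.1), and (3.2) we obtain

$$\|u-u_h\|_{L^2(\Omega)}^2\le c\big(\varepsilon+h/\varepsilon+\|m\|_{L^1(\Omega)}\big).$$

Since

$$\|m\|_{L^1(\Omega)}\le\varepsilon^{-d}\int_{|y|\le R\varepsilon}\|\widetilde u(\cdot+y)-\widetilde u\|_{L^1(\mathbb R^d)}\,\mathrm dy\le c\varepsilon,$$

the squared error is at most $ch^{1/2}$. ∎
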